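# D2D Coded Caching with Unknown Active Users: An Exact Limit for File-wise Linear One-shot Schemes and Order Optimality in General

Claude

*Autonomous unpublished manuscript*

## Abstract

We study device-to-device (D2D) coded caching with user inactivity, in the model of Yapar, Wan, Schaefer and Caire. There are $K$ users and $N$ files, and each user caches a fraction $\mu$ of the library. Any $n$ users must be able to serve one another, although no sender knows which users are active.

We construct a scheme whose load per user is $\mu/\lambda$, where $\lambda$ solves $\mu=L_{n-1}(-\lambda)/L^{(1)}_{n-1}(-\lambda)$ and $L_{n-1},L^{(1)}_{n-1}$ are Laguerre polynomials. This load does not depend on $K$ or $N$. For fixed $n$, fixed $\mu<1$ and $N\ge K$, the load of the earlier MDS-precoded scheme grows linearly in $K$.

For fixed $n$ and $\mu\ge 3/n$, we prove that the new load is exactly optimal in the limit $K,N\to\infty$, among linear schemes that encode each file separately and use one-shot delivery. For arbitrary codes and all feasible parameters, we determine the optimal load within a factor of $14$. The results hold for both the worst-case load and the average load under uniform demands.

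## I. Introduction

Coded caching [1] uses the contents of local memories to make one transmission useful to many users. Ji, Caire and Molisch [2] showed that this gain survives when the users themselves do the transmitting. In such a D2D network, an absent user is both a missing receiver and a missing source.

Yapar, Wan, Schaefer and Caire [3] studied D2D caching with uncoded placement and *one-shot* delivery, in which each needed piece is decoded from a single sender. One reason for that restriction was robustness. By adding an outer MDS code, they obtained a scheme that tolerates a prescribed number of inactive users whose identities are unknown to the senders. They gave no converse for this problem.

The closest later work is [5], on the partially cooperative networks introduced in [4]. Its basic scheme has the same memory and message size per sender as the MDS scheme of [3]. It is shown to meet a cut-set bound at high memory. A three-user network with a randomly chosen sender is treated in [6]. In hotplug caching [7], [8], users may also be offline, but the transmitter is a server that knows the active set.

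### A. Our Contributions

Let $n$ be the guaranteed number of active users. Let $\tau=nM/N$ be their total memory in units of the library size.

1. We give a one-shot scheme, for every $\tau>1$, whose load per user is independent of $K$ and $N$. It improves on the MDS scheme by an unbounded factor as $K/n$ grows, with $N\geq K$. It prevents the caches of a possible active set from being spread over separate sub-libraries of absent senders.

2. For fixed $n$ and $\tau\ge3$, we prove a matching converse as $K,N\to\infty$. It covers every linear placement that encodes files separately, combined with any linear one-shot delivery. This class contains the schemes of [2] and [3].

3. For arbitrary codes, including nonlinear ones, coding across files and joint decoding, we characterize the load within a factor of $14$. When $K$ and $N$ are large enough, the optimal load is of order $1/(\tau-1)$ near the feasibility threshold $\tau=1$.

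Section II gives the model and Section III states the results. Section IV describes the scheme and Section V evaluates it. The converses are proved in the appendices.

## II. Problem Setting and Related Background

### A. Notation

We write $[n]=\{1,\dots,n\}$. For subspaces, $V\bmod U$ denotes $(V+U)/U$. The Laguerre polynomials that we need are
$$
L_{n-1}(-\lambda)=\sum_{i=0}^{n-1}\binom{n-1}{i}\frac{\lambda^i}{i!},\qquad
L^{(1)}_{n-1}(-\lambda)=\sum_{i=0}^{n-1}\binom{n}{i+1}\frac{\lambda^i}{i!}.
$$

### B. D2D Caching with Unknown Active Users

There are $N$ independent uniform files $W_1,\dots,W_N$ of $F$ symbols each. User $k\in[K]$ stores a function $Z_k$ of the library of at most $MF$ symbols. Given the demand vector $\boldsymbol d\in[N]^K$, it prepares a message $X_k$ of $R_k(\boldsymbol d)F$ symbols, as a function of $Z_k$ and $\boldsymbol d$ only.

Fix $2\le n\le K$. We require that, for **every** set $S$ of $n$ users, each $k\in S$ recovers $W_{d_k}$ from $Z_k$, $\boldsymbol d$ and $(X_j)_{j\in S\setminus\{k\}}$. An outage can then occur only if more than $K-n$ users are inactive. This is the guarantee provided in [3].

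Put $\mu=M/N$ and $\tau=n\mu$. Any $n$ caches must determine the library, so $\tau\ge1$.

The *load per user* is $r=\frac1K\sum_kR_k(\boldsymbol d)$; the sum-load of [3] is $Kr$. We denote by $r^*_{\rm worst}$ and $r^*_{\rm ave}$ the infima, over all schemes, alphabets and file lengths, of its maximum over $\boldsymbol d$ and of its mean under uniform $\boldsymbol d$.

For a linear scheme, we identify each variable with the space of linear forms that it reveals. Thus $X_k\subseteq Z_k\subseteq\mathcal L=\bigoplus_fW_f$. A subspace is *file-wise* if it is the direct sum of its intersections with the $W_f$.

**Definition 1 (File-wise linear one-shot scheme).** This is a linear scheme over a finite field in which every $Z_k$ is file-wise and, for all $\boldsymbol d$, all $n$-sets $S$ and all $k\in S$,
$$
W_{d_k}\subseteq Z_k+\sum_{j\in S\setminus\{k\}}\big(W_{d_k}\cap(Z_k+X_j)\big).
$$
In words, a user extracts coded pieces of its file from each sender separately and then combines the pieces. The optimal loads in this class are $r^*_{\rm worst,o}$ and $r^*_{\rm ave,o}$. ◊

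### C. Main Background Results

For $N\ge K$, the MDS scheme of [3] has the corner points
$$
\mu=\frac{t}{t+(n-1)\frac{K-t}{K-1}},\qquad r=\frac{(1-\mu)(K-1)}{t(n-1)},\qquad t\in[K].
$$
They satisfy $t(1-\mu)\le(n-1)\mu$, and hence
$$
r_{\rm MDS}\ge\frac{K-1}{(n-1)^2}\cdot\frac{(1-\mu)^2}{\mu}.\tag{1}
$$
The right side is convex in $\mu$, so (1) also holds after memory sharing.

We use the following theorem on non-commutative rank.

**Fact 1 ([11], [12]).** *Let $\mathcal B$ be a linear space of square matrices over an algebraically closed field. Suppose that $\dim\operatorname{span}(\mathcal BV)\ge\dim V$ for every subspace $V$. Then $\mathcal B\otimes\mathrm{Mat}_{D\times D}$ contains an invertible matrix for some $D\ge1$.*

Several other ideas come from earlier work. Interference is cancelled as in [1]. Exterior algebras have been used for storage in regenerating codes [9], [10]. Appendix A uses Harder–Narasimhan filtrations [13]. Appendix C combines the sequential decoding bounds of [15], [16] with conditionally independent copies as in [14].

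## III. Main Results

For $\lambda>0$, consider the probability distribution
$$
p_m\propto\binom nm\frac{\lambda^{m-1}}{(m-1)!},\qquad m\in[n].
$$
Its mean increases strictly from $1$ to $n$ with $\lambda$. For $1<\tau<n$, choose $\lambda$ so that this mean is $\tau$, and define $r_n(\mu)$ by
$$
\boxed{\ \mu=\frac{L_{n-1}(-\lambda)}{L^{(1)}_{n-1}(-\lambda)},\qquad r_n(\mu)=\frac{\mu}{\lambda}.\ }\tag{2}
$$
The distribution satisfies
$$
\lambda(n-m)p_m=m(m+1)p_{m+1}.\tag{3}
$$
Summing over $m$ and applying Jensen's inequality gives $\lambda(n-\tau)\ge\tau(\tau-1)$. Equivalently,
$$
r_n(\mu)\le\frac{1-\mu}{\tau-1}.\tag{4}
$$

**Theorem 1 (Achievability).** *For all $N$, all $2\le n\le K$ and $1<\tau<n$,*
$$
r^*_{\rm worst,o}\le r_n(\mu).
$$

**Theorem 2 (Exact trade-off for file-wise linear one-shot schemes).** *Fix $n$ and $\mu$ with $3\le\tau<n$. Then*
$$
\lim_{\min\{K,N\}\to\infty}r^*_{\rm ave,o}=\lim_{\min\{K,N\}\to\infty}r^*_{\rm worst,o}=r_n(\mu).
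$$

**Theorem 3 (Order optimality among all codes).** *For all $N$, all $2\le n\le K$ and $1\le\tau<n$, let*
$$
\bar r=(1-\mu)\min\left\{\frac1{\tau-1},\ \frac{K-1}{n-1},\ \frac N{n-1}\right\},
$$
*where $1/0=\infty$. Then*
$$
\bar r/14\le r^*_{\rm ave}\le r^*_{\rm worst}\le r^*_{\rm worst,o}\le\bar r.
$$

Theorem 1 is proved in Section IV, Theorem 2 in Appendices A and B, and Theorem 3 in Appendix C.

**Remark 1.** Let $n\to\infty$ in (2) with $z=2\sqrt{n\lambda}$ fixed. The curve becomes
$$
\tau=\frac{zI_0(z)}{2I_1(z)},\qquad \frac1r=\frac{zI_1(z)}{2I_0(z)},
$$
where $I_0,I_1$ are modified Bessel functions. On this curve the multicast gain $1/r$ is $\tau-\frac12+o(1)$ for large $\tau$. The scheme of [2], designed for a known active set, has gain $\tau$. The difference amounts to half a library of total memory. ◊

## IV. A Novel Achievable Scheme

The symbols of a file will be indexed by a graded algebra, and each cache will correspond to a principal ideal. Delivery uses derivations that preserve every ideal except that of the intended receiver.

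Let $\mathbb F$ be a sufficiently large finite field of characteristic two. Fix integers $\gamma\ge n$ and $q\ge1$.

Let $\mathcal A$ be the commutative algebra with generators $y_e$, $e=(i,c)\in[\gamma]\times[q]$, and relations $y_{(i,c)}y_{(i,c')}=0$ for all $i,c,c'$. Its degree-$d$ part has dimension
$$
\dim\mathcal A_d=\binom\gamma d q^d .
$$
Define
$$
\Theta=\mathbb F[\theta_{k,e}]/(\theta_{k,e}^2),\qquad
\mathcal R=\mathbb F[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)\otimes\mathcal A\otimes\Theta,
$$
where $k$ ranges over $[K]$. The $x_i$ and $y_e$ have degree one, and the $\theta_{k,e}$ have degree zero.

Choose linear forms $\ell_1(x),\dots,\ell_K(x)$, any $n$ of which are independent, and put
$$
\psi_k=\ell_k(x)+\sum_e\theta_{k,e}\,y_e .
$$
In characteristic two, $\psi_k^2=0$. Also, $\partial_{k,e}=\partial/\partial\theta_{k,e}$ is a well-defined derivation of $\mathcal R$, and
$$
\partial_{k,e}\psi_k=y_e,\qquad \partial_{k,e}\psi_l=0\quad(l\ne k).\tag{5}
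$$

For any $n$-set $S$, the elements $\psi_j$, $j\in S$, generate $\mathcal R$ over $\mathcal A\otimes\Theta$. Write $\psi_T=\prod_{j\in T}\psi_j$. By counting dimensions, the $\psi_T$ with $T\subseteq S$ form a free basis over $\mathcal A\otimes\Theta$. Since $\mathcal A_{\gamma+1}=0$,
$$
\mathcal R_{\gamma+1}=\bigoplus_{\emptyset\ne T\subseteq S}\psi_T\,(\mathcal A_{\gamma+1-|T|}\otimes\Theta).\tag{6}
$$
For $k\in S$, the subspace $\psi_k\mathcal R_\gamma$ is the sum of the terms with $k\in T$.

**Lemma 1.** *There are positive integers $P,Q$ with $Q/P=q/(\gamma-n+2)$, and $P\times Q$ matrices $\Gamma_1,\dots,\Gamma_K$ with entries in $\mathcal A_1$, such that*
$$
\sum_{j\in T}\Gamma_j\,\mathcal A_{\gamma-m}^{\,Q}=\mathcal A_{\gamma-m+1}^{\,P}\qquad\text{whenever }|T|=m\in[n-1].
$$

*Proof.* Fix $m$. Put $d=\gamma-m$, $s=\dim\mathcal A_d$ and $s'=\dim\mathcal A_{d+1}$.

Every subspace $V_0\subseteq\mathcal A_d$ satisfies $\dim(\mathcal A_1V_0)\ge(s'/s)\dim V_0$. To see this, fix a monomial order. The leading monomials of $\mathcal A_1V_0$ include every nonzero product of a generator with a leading monomial of $V_0$. The divisibility graph between the nonzero monomials of degrees $d$ and $d+1$ is biregular, so counting edges gives the bound.

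Let $\mathcal B$ consist of all $s\times s'$ matrices over $\mathcal A_1$, viewed as maps $\mathcal A_d^{s'}\to\mathcal A_{d+1}^{s}$ between spaces of equal dimension. If $V_0$ is the span of the coordinates of a subspace $V$, then
$$
\dim\operatorname{span}(\mathcal BV)=s\dim(\mathcal A_1V_0)\ge s'\dim V_0\ge\dim V.
$$
Over the algebraic closure, Fact 1 therefore gives a $P_m\times Q_m$ matrix over $\mathcal A_1$ that acts bijectively, with
$$
\frac{Q_m}{P_m}=\frac{s'}{s}=\frac{mq}{\gamma-m+1}\le\frac{mq}{\gamma-n+2}.
$$

Let $P$ be a common multiple of $\gamma-n+2$ and all the $P_m$. Block-diagonal repetition, padded with zero columns, gives a surjective $P\times mQ$ matrix. Thus, for each $T$, the required property is a nonempty Zariski-open condition on $(\Gamma_j)_j$. These finitely many conditions have a common solution, whose coefficients lie in a finite field. ∎

### A. Placement Phase

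Regard each file as a linear functional on $\mathcal R_{\gamma+1}^P$; its symbols are its values on a basis. User $k$ stores the restriction of every file to $\psi_k\mathcal R_\gamma^P$.

### B. Delivery Phase

Write $\Gamma_j=\sum_eG_{j,e}\,y_e$, with matrices $G_{j,e}$ over $\mathbb F$. Define
$$
\nabla_{j,k}=\sum_eG_{j,e}\,\partial_{k,e}:\ \mathcal R^Q\to\mathcal R^P.
$$
User $j$ transmits the functional
$$
X_j(v)=\sum_{k\ne j}W_{d_k}(\nabla_{j,k}v),\qquad v\in\psi_j\mathcal R_\gamma^Q.\tag{7}
$$
By (5), $\nabla_{j,k}$ commutes with multiplication by $\psi_l$ whenever $l\ne k$. Taking $l=j$ shows that user $j$ can compute (7). The message does not depend on the active set.

### C. Decoding

Receiver $k$ evaluates (7) at $v=\psi_j\psi_ku$, for $u\in\mathcal R_{\gamma-1}^Q$. The argument of every other user's term is a multiple of $\psi_k$, so those terms are in its cache. The argument of its own term is
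$$
\nabla_{j,k}(\psi_j\psi_ku)=\psi_j\Gamma_ju+\psi_k\psi_j\nabla_{j,k}u .
$$
The last summand is also cached. Hence user $k$ learns $W_{d_k}(\psi_j\Gamma_ju)$, for all $u$, from sender $j$ alone.

Now let $S\ni k$ be any $n$-set and consider (6). The terms with $k\in T$ are cached. Let $T\subseteq S\setminus\{k\}$ have size $m\geq1$. For each $j\in T$, take $u=\psi_{T\setminus\{j\}}u_j$ with $u_j\in(\mathcal A_{\gamma-m}\otimes\Theta)^Q$. This reveals $W_{d_k}(\psi_T\Gamma_ju_j)$. By Lemma 1, these values determine $W_{d_k}$ on the whole term indexed by $T$. User $k$ therefore recovers its file.

### D. Memory and Load

By (6) and (7), the cached fraction and the load are
$$
\mu_{\gamma,q}=\frac{\sum_{m=1}^n\binom{n-1}{m-1}\binom\gamma{m-1}q^{1-m}}{\sum_{m=1}^n\binom nm\binom\gamma{m-1}q^{1-m}},\qquad
r_{\gamma,q}=\frac{q}{\gamma-n+2}\,\mu_{\gamma,q}.
$$
Let $\gamma,q\to\infty$ with $\gamma/q\to\lambda'$. Then $\binom\gamma{m-1}q^{1-m}\to(\lambda')^{m-1}/(m-1)!$, so the pair converges to the point (2) with parameter $\lambda'$. For $\lambda'<\lambda$ the memory constraint is eventually met. Letting $\lambda'\uparrow\lambda$ proves Theorem 1. ∎

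## V. Numerical Evaluations

The table compares (1) with (2) for $K=N=100$ and $n=4$.

| $\lambda$ | $\mu$ | MDS scheme of [3], at least | Proposed scheme |
|---|---|---|---|
| 1 | 0.466 | 6.7 | 0.466 |
| 3 | 0.629 | 2.4 | 0.210 |
| 12 | 0.830 | 0.38 | 0.069 |

When $n$ is close to $K$, the MDS scheme can be the better of the two. The proposed scheme also needs very long files, and we have not tried to reduce their length.

## VI. Conclusions

The load of D2D caching with unknown active users is now determined within a constant factor for all codes. For file-wise linear one-shot schemes with $\tau\ge3$, its limit for many users and files is exactly the curve (2). We have not settled whether (2) remains optimal for $\tau<3$, or when joint decoding, nonlinear codes or coding across files are allowed.

## Appendix A. Converse Bound for File-wise Linear One-shot Schemes

Fix a scheme as in Definition 1 with average load $r$, and let $\boldsymbol d$ be uniform. We use two normalizations:

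- $\|V\|=\dim V/(NF)$ for parts of the library;
- $\langle V\rangle=\mathbb E[\dim V]/F$ for parts of messages.

Put $r_j=\langle X_j\rangle$.

### A. Useful Information Requires Known Interference

Let $\nu(\boldsymbol d)$ be the largest number of users requesting one file, divided by $K-n+1$. Then
$$
\mathbb E\nu^2\le\frac{K+K^2/N}{(K-n+1)^2}\longrightarrow0 .
$$
We may therefore choose $\eta=\eta(K,N)\to0$, with $0<\eta<1$, such that $\Pr(\nu>\eta^2)\le\eta$.

Draw $\xi$ uniformly from $[1-\eta,1]$. Form $J\subseteq[N]$ by including each file independently with probability $\xi$. Let $\pi$ be the coordinate projection of $\mathcal L$ that deletes the files in $J$. Define
$$
\tilde X_j=\pi X_j\subseteq Z_j,\qquad Y_{jk}=\tilde X_j\cap Z_k .
$$
The inclusion holds because $Z_j$ is file-wise.

**Lemma 2.** *For every set $B$ of $n-1$ users and every fixed file-wise subspace $U$,*
$$
\operatorname*{avg}_{k\notin B}\Big(\|\mathcal L/(U+Z_k)\|-\sum_{j\in B}\langle Y_{jk}\bmod U\rangle\Big)\le\eta\Big(2+\sum_{j\in B}r_j\Big).
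$$

*Proof.* Bars denote images in $\mathcal L/U=\bigoplus_f\bar W_f$, and $\mathrm{pr}_f$ is the projection onto $\bar W_f$. Fix $\boldsymbol d$ and $k$. Put $f=d_k$ and $H_j=X_j\cap(Z_k+W_f)$. Definition 1 gives
$$
\dim\big(W_f\bmod(U+Z_k)\big)\le\sum_{j\in B}\dim\mathrm{pr}_f\bar H_j .\tag{8}
$$
The left side is at most $F$, and its mean is $F\|\mathcal L/(U+Z_k)\|$.

Let $\phi_j(J)=\dim\big(\bar X_j\cap\bigoplus_{i\in J}\bar W_i\big)$. If $f\in J$, then $\pi H_j\subseteq Y_{jk}$. Splitting $\bar H_j$ into the image and kernel of $\pi$ gives
$$
\dim\mathrm{pr}_f\bar H_j\le\dim\bar Y_{jk}+\phi_j(J)-\phi_j(J\setminus\{f\}).\tag{9}
$$
The Margulis–Russo identity for product measures reads
$$
\sum_f\mathbb E_\xi\big[\phi_j(J)-\phi_j(J\setminus\{f\})\big]=\xi\frac{d}{d\xi}\mathbb E_\xi\phi_j(J).
$$
Its terms are nonnegative, and its average over $\xi$ is at most $\dim X_j/\eta$.

If $\nu\le\eta^2$, the mean of the difference $\phi_j(J)-\phi_j(J\setminus\{d_k\})$ over $J$ and $k\notin B$ is therefore at most $\eta\dim X_j$. Each of the events $f\notin J$ and $\nu>\eta^2$ has probability at most $\eta$. Averaging (8) and (9) proves the lemma. ∎

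### B. Two Filtrations

We recall the Harder–Narasimhan construction. Let $\omega(V)=\sum_i\omega_i\dim(V_i\cap V)$, with finitely many subspaces $V_i$ and weights $\omega_i\ge0$. This function is supermodular.

In a lattice of subspaces, let $U_\sigma$ be the largest maximizer of $\omega(V)-\sigma\dim V$, for $\sigma\geq0$. By supermodularity, adding a nondecreasing function to the objective can only enlarge the largest maximizer. In particular, the $U_\sigma$ decrease from $\mathcal L$ to $0$.

Put $U_{\sigma+}=\bigcup_{\sigma'>\sigma}U_{\sigma'}$ and $\mathrm{gr}_\sigma V=(V\cap U_\sigma)/(V\cap U_{\sigma+})$. By continuity, $U_{\sigma+}$ is also a maximizer at $\sigma$. Comparing it with $(V\cap U_\sigma)+U_{\sigma+}$ gives
$$
\sum_i\omega_i\dim\mathrm{gr}_\sigma(V_i\cap V)\le\sigma\dim\mathrm{gr}_\sigma V\tag{10}
$$
for every $V$ in the lattice, with equality for $V=\mathcal L$.

**The storage filtration.** For a set $S$ of users, let $\mathcal M^S_m$ be the filtration associated with $\sum_{k\in S}\dim(Z_k\cap V)$, in the lattice of all subspaces. For uncoded placement, it consists of the symbols held by at least $m$ users of $S$.

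Each $\mathcal M^S_m$ is file-wise. Indeed, order the files and replace a subspace by the span of the leading file components of its vectors. This preserves its dimension and does not reduce any $\dim(Z_k\cap V)$. The largest maximizer must therefore equal its replacement.

Let $|S|=n$, $k\in S$ and $B=S\setminus\{k\}$. Both $\dim(Z_k\cap V)$ and $\dim V-\dim(Z_k\cap V)$ are nondecreasing in $V$. Hence
$$
\mathcal M^S_{m+1}\subseteq\mathcal M^B_m\subseteq\mathcal M^S_m.\tag{11}
$$
Adding $Z_k$ to $V$ does not reduce the objective at $m=1$. For distinct $j,k\in S$, adding $Z_j\cap Z_k$ does not reduce it at $m=2$. Thus all layers of $\mathcal M^S$ have indices $m\in[1,n]$, possibly non-integer, and
$$
Y_{jk}\subseteq\mathcal M^S_2 .
$$

For these layers, put
$$
h(m)=\|\mathrm{gr}_m\mathcal L\|,\qquad x_j(m)=\langle\mathrm{gr}_m\tilde X_j\rangle,\qquad x_B(m)=\sum_{j\in B}x_j(m),
$$
and define $x_S(m)$ in the same way.

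**The transmission filtration.** Let $\mathcal P^B_\rho$ be the largest file-wise maximizer of $\sum_{j\in B}\langle\tilde X_j\cap V\rangle-\rho\|V\|$. It depends on the senders $B$ but not on the receiver $k$.

Two filtrations of a vector space have a common adapted basis, so they assign a dimension to each pair of indices $(m,\rho)$. Apply this to the filtrations that $\mathcal M^S$ and $\mathcal P^B$ induce on $\mathcal L/Z_k$, on $Z_k$ and on $Y_{jk}$. Denote the resulting dimensions as follows:

- $u_k(m,\rho)$ for $\mathcal L/Z_k$, normalized by $\|\cdot\|$;
- $z_k(m,\rho)$ for $Z_k$, normalized by $\|\cdot\|$;
- $y_k(m,\rho)$ for $Y_{jk}$, normalized by $\langle\cdot\rangle$ and summed over $j\in B$.

Omitting $\rho$ means summing over it.

Apply (10) to $\mathcal M^S$, first with $V=\mathcal L$ and then with $V=\tilde X_j\subseteq Z_j$. This gives
$$
\sum_{k\in S}z_k(m)=mh(m),\quad\ \sum_{k\in S}u_k(m)=(n-m)h(m),\quad\ \sum_{k\in S}y_k(m)\le(m-1)x_S(m).\tag{12}
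$$
Applying (10) to $\mathcal P^B$ with $V=Z_k\cap\mathcal M^S_\sigma$ gives, for all $\sigma$ and $\rho$,
$$
\sum_{m\ge\sigma}y_k(m,\rho)\le\rho\sum_{m\ge\sigma}z_k(m,\rho).\tag{13}
$$
Finally, apply it with $V=Z_k+\mathcal M^S_\sigma$, subtract from the equality for $\mathcal L$, and sum over $\rho$:
$$
\sum_{m<\sigma}\sum_\rho\rho\,u_k(m,\rho)\le\sum_{j\in B}\langle\tilde X_j\bmod(Z_k+\mathcal M^S_\sigma)\rangle\le\sum_{m<\sigma}\big(x_B(m)-y_k(m)\big).\tag{14}
$$

### C. Combining the Inequalities

The weights are supplied by the next lemma, which is proved in Appendix B.

**Lemma 3.** *Let $3\le\tau<n$, with $\lambda$ as in (2). There are $\alpha,\beta>0$ with $\alpha\mu+\beta\mu/\lambda=1$, continuous functions $A,b,T$ on $[1,n]$, and a function $C$ on $[2,n]$, such that:*

*(a) $A\ge0$ is nondecreasing, $b>0$ is nonincreasing, and $(n-1)b(1)=\beta$;*

*(b) $(n-m)T(m)-mA(m)=n-\alpha m$;*

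*(c) $(m-1)C(m)+(n-m)b(m)=\beta$;*

*(d) $T(s)-b(s)\rho\le A(m)/\rho+C(m)$ for $2\le m\le n$, $m-1\le s\le n$ and $\rho>0$.*

Parts (a) and (c) imply $C\ge b$. For $\sigma\in[1,n]$ and $\rho\geq0$, define
$$
c(\sigma,\rho)=\max_{\sigma\le s\le n}\big(T(s)-b(s)\rho\big)^+ .
$$
This function is bounded and nonincreasing in both arguments. For $0\le\theta\le c(1,0)$, let
$$
U_\theta=\sum_{c(\sigma,\rho)\le\theta}\mathcal M^B_\sigma\cap\mathcal P^B_\rho .
$$
This subspace is file-wise and does not depend on $k$, so Lemma 2 applies to it. The two inclusions in (11) give
$$
\|\mathcal L/(U_\theta+Z_k)\|\ge\sum_{c(m,\rho)>\theta}u_k(m,\rho),\qquad
\sum_{j\in B}\langle Y_{jk}\bmod U_\theta\rangle\le\sum_{\substack{m\ge2\\c(m-1,\rho)>\theta}}y_k(m,\rho).
$$
Integrating over $\theta$ yields
$$
\sum_{m,\rho}c(m,\rho)u_k(m,\rho)\le\sum_{m\ge2,\,\rho}c(m-1,\rho)y_k(m,\rho)+\delta_{S,k},\tag{15}
$$
where the average of $\delta_{S,k}$ over all pairs $k\in S$ is at most $\delta:=c(1,0)\,\eta\,(2+nr)$.

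By (13), $y_k(m,0)=0$. Since $A$ is nonnegative and nondecreasing, summation by parts in (13) gives
$$
\sum_{m,\ \rho>0}\frac{A(m)}{\rho}\,y_k(m,\rho)\le\sum_mA(m)z_k(m).
$$
Since $b$ is positive and nonincreasing, summation by parts in (14) gives
$$
\sum_{m,\rho}b(m)\rho\,u_k(m,\rho)\le\sum_mb(m)\big(x_B(m)-y_k(m)\big).
$$
Now use $T(m)\le c(m,\rho)+b(m)\rho$, together with (15), part (d) and the last two displays:
$$
\sum_mT(m)u_k(m)\le\sum_m\big(A(m)z_k(m)+b(m)x_B(m)\big)+\sum_{m\ge2}\big(C(m)-b(m)\big)y_k(m)+\delta_{S,k}.
$$

Sum over $k\in S$, using (12) and $\sum_kx_{S\setminus\{k\}}=(n-1)x_S$. For $m\ge2$, the coefficient of $x_S(m)$ is $\beta$ by (c). For $m<2$, it is $(n-1)b(m)\le\beta$. By (b),
$$
\sum_m(n-\alpha m)h(m)\le\beta\sum_mx_S(m)+\sum_{k\in S}\delta_{S,k}.
$$
Here $\sum h(m)=1$, $\sum mh(m)\le n\mu$ and $\sum x_S(m)\le\sum_{j\in S}r_j$. Averaging over $S$ gives
$$
\beta\mu/\lambda=1-\alpha\mu\le\beta r+c(1,0)\,\eta\,(2+nr).
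$$
The constants depend only on $n$ and $\mu$, and $\eta\to0$. Hence $\liminf r^*_{\rm ave,o}\ge\mu/\lambda$. Together with Theorem 1, this proves Theorem 2. ∎

## Appendix B. Proof of Lemma 3

### A. Definition of the Weights

Let $I$ be the nonnegative integer random variable with
$$
\Pr(I=i)\propto\frac{n(n+1)\cdots(n+i-1)}{(i!)^2}\,\lambda^i .
$$
Denote its mean by $g$ and its variance by $v$. The definition gives
$$
\mathbb E[I^2f(I)]=\lambda\,\mathbb E[(n+I)f(I+1)],\qquad \lambda\partial_\lambda\mathbb Ef(I)=\operatorname{Cov}(I,f(I)).\tag{16}
$$
For $s>0$, define
$$
\varphi(s)=\mathbb E\frac I{s+I},\qquad w(s)=\mathbb E\frac{g-I}{s+I}=\mathbb E\frac{(I-g)^2}{(s+I)(s+g)} .
$$
Then $\lambda\partial_\lambda\varphi(s)=sw(s)$. The function $w$ is positive and decreasing, while $s^2w(s)$ increases from $0$.

Taking $f(i)=1/(m-1+i)$ in (16) gives
$$
(n-m)\varphi(m)-\frac{m(m-1)}\lambda\varphi(m-1)=n-\frac{gm}\lambda.\tag{17}
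$$
Here and below, the case $m=1$ is understood by continuity. Multiply (17) by $p_m$ and sum over $m\in[n]$. The left side telescopes to zero by (3), so $g=\lambda/\mu$.

Applying $\lambda\partial_\lambda$ to (17) gives
$$
(n-m)\lambda w(m)+(m-1)\big[\varphi(m-1)-(m-1)w(m-1)\big]=g-v.\tag{18}
$$
Now set
$$
\alpha=v/\lambda,\qquad \beta=g-v,\qquad b(m)=\lambda w(m),\qquad T(m)=\varphi(m)+mw(m),
$$
$$
A(m)=(m-1)^2w(m-1)/\lambda,\qquad C(m)=\varphi(m-1)-(m-1)w(m-1).
$$
Equation (18) is (c). At $m=1$ it gives $\beta=(n-1)b(1)>0$, which completes (a). Part (b) follows from (17) and (18). Also, $\alpha\mu+\beta\mu/\lambda=g\mu/\lambda=1$.

For (d), put $\sigma=m-1\ge1$. By the AM–GM inequality,
$$
T(s)-b(s)\rho-A(m)/\rho\le D(s):=T(s)-2\sigma\sqrt{w(\sigma)w(s)} .
$$
We have $D(\sigma)=C(m)$. For $s\ge\sigma$,
$$
D'(s)=\varphi'(s)+w(s)+w'(s)\Big(s-\sigma\sqrt{w(\sigma)/w(s)}\Big)\le\varphi'(s)+w(s),
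$$
because $w'<0$ and $s^2w(s)\ge\sigma^2w(\sigma)$. It therefore suffices to prove
$$
-\varphi'(s)-w(s)\ge0\qquad(s\ge1).\tag{19}
$$

### B. Reduction of (19) to $s=1$

Let $G(t)$ be the mean of $I$ when $\lambda$ is replaced by $\lambda e^{-t}$. Then
$$
-\varphi'(s)-w(s)=\int_0^\infty e^{-st}\,\mathbb E[e^{-tI}]\,(1+t)\,\chi(t)\,dt,\qquad \chi(t)=G(t)-\frac g{1+t}.\tag{20}
$$
By (16), $v=\lambda(n+g)-g^2$ and $G'=G^2-\lambda e^{-t}(n+G)$. Consequently,
$$
\chi'=\Big(G+\frac g{1+t}-\lambda e^{-t}\Big)\chi-\frac{\zeta(t)}{(1+t)^2},
$$
where
$$
\zeta(t)=\lambda e^{-t}\big(n(1+t)^2+g(1+t)\big)-g^2-g .
$$
We have $\zeta(0)=-\beta<0$, $\zeta(\infty)<0$ and $\zeta'(t)=\lambda e^{-t}(n-nt^2-gt)$. Thus $\zeta$ is positive on at most one interval.

After multiplication by a positive integrating factor, $\chi$ therefore increases from $\chi(0)=0$, decreases on that interval, and increases afterwards. Since $g=\lambda/\mu\le n\lambda$ for every $\lambda$, we have $G(t)\le n\lambda e^{-t}$. So $\chi$ is negative for large $t$, and hence throughout the last stretch.

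It follows that $\chi\ge0$ on some interval $[0,t_0]$ and $\chi\le0$ afterwards. For $s\ge1$, the integral (20) is then at least $e^{-(s-1)t_0}$ times its value at $s=1$.

### C. The Case $s=1$

Put $J_i=\mathbb E(1+I)^{-i}$, $\kappa=g-\lambda$, $v_0=v-\lambda$ and $\ell=n-1-\kappa$. At $s=1$, the left side of (19) is $1-gJ_1-J_2$.

Taking $f(i)=1/i$, $1/i^2$ and $1$, for $i\geq1$, in (16) gives
$$
\kappa=\lambda(n-1)J_1,\qquad \lambda J_1+\lambda(n-1)J_2\le1,\qquad v_0=\lambda(n-1)-g\kappa=\lambda\ell-\kappa^2 .
$$
Hence
$$
\lambda(n-1)(1-gJ_1-J_2)\ge v_0-\frac{\ell}{\ell+\kappa}.\tag{21}
$$

By Kummer's transformation, the normalizing sum of $I$ is $e^\lambda L_{n-1}(-\lambda)$. The zeros of $L_{n-1}$ are real and positive. So $I$ is a Poisson variable of mean $\lambda$ plus an independent sum of $n-1$ independent Bernoulli variables.

This Bernoulli sum has mean $\kappa<n-1$, variance $v_0=\lambda\partial_\lambda\kappa$, and third cumulant $\lambda\partial_\lambda v_0\le v_0$. Applying $\lambda\partial_\lambda$ to $v_0+\kappa^2=\lambda\ell$ gives
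$$
(2\kappa+\lambda)v_0=\kappa^2+v_0-\lambda\partial_\lambda v_0\ge\kappa^2 .
$$
Suppose that $v_0<\ell/(\ell+\kappa)$. Substituting $\lambda=(v_0+\kappa^2)/\ell$ and using $v_0<1$, we obtain
$$
\kappa^2(\ell+\kappa)<2\kappa\ell+\kappa^2+1 .
$$
This is impossible for $\kappa\ge2$. By (4), $\kappa=(1-\mu)/r_n(\mu)\ge\tau-1\ge2$. So the right side of (21) is nonnegative, which proves (19). This is the only place where $\tau\ge3$ is used. ∎

## Appendix C. Order Optimality among All Codes

### A. Achievability

At $\tau=1$, encode each file with a $[K,n]$ MDS code and give one coded block to each user. Each user sends its block of every file requested by another user. The load is at most $\min\{K-1,N\}/n$.

Memory sharing with $(\mu,r)=(1,0)$ gives the last two terms of $\bar r$. Theorem 1 and (4) give the first.

### B. Converse Bound

**Lemma 4.** *Let $a\in[n-1]$ and $m\ge1$ be integers with $a(m-1)\le K-n$. Put $\Delta=\min\{a\mu,\tau-1\}$. Then*
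$$
r^*_{\rm ave}\ge\frac1{n-a}\cdot\frac{amN}{N+am-1}\Big(1-a\mu-\frac{(m-1)\Delta}2\Big).\tag{22}
$$

*Proof.* Measure entropy in files, and let $W$ be the whole library. Let $B$ consist of the $n-a$ users with the smallest mean loads. Choose disjoint $a$-sets $A_1,\dots,A_m$ outside $B$. The caches of $A_i\cup B$ determine $W$, so
$$
I(Z_{A_i};Z_B)\le\min\{aM,\ nM-N\}=N\Delta .
$$

Fix $\boldsymbol d$, and let $D_i$ be the set of files requested by $A_i$. Draw $V_i$ from the conditional law of $(Z_{A_i},W_{D_i})$ given $Z_B$. Given $Z_B$, make these draws independent of each other and of $W$.

Then $(Z_B,V_{<i},V_i)$ has the same law as $(Z_B,V_{<i},(Z_{A_i},W_{D_i}))$. Moreover, $X_B$ is a function of $Z_B$, and $(X_B,Z_{A_i})$ determines $W_{D_i}$. With $e_i=H(W_{D_i}\mid Z_{A_i},V_{<i})$, we obtain
$$
H(X_B)\ge\sum_iI(X_B;V_i\mid V_{<i})\ge\sum_ie_i
$$
and
$$
I(W;V_i\mid V_{<i})=I(Z_B;Z_{A_i},W_{D_i}\mid V_{<i})\le N\Delta+e_i .
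$$

Now average over $\boldsymbol d$. The set $D_i$ is independent of $D_1,\dots,D_{i-1}$. It contains each file with probability $p=1-(1-1/N)^a\ge a/(N+a-1)$. By Shearer's inequality,
$$
\mathbb Ee_i\ge p\,\mathbb EH(W\mid Z_{A_i},V_{<i})\ge p\Big(N\big(1-a\mu-(i-1)\Delta\big)-\sum_{l<i}\mathbb Ee_l\Big).
$$
Let $E=\sum_i\mathbb Ee_i$. Summing over $i$ gives
$$
\big(1+(m-1)p\big)E\ge mpN\Big(1-a\mu-\frac{(m-1)\Delta}2\Big).
$$
Finally, $E\le(n-a)r$ and $\frac{mp}{1+(m-1)p}\ge\frac{am}{N+am-1}$. This proves (22) when its right side is positive; otherwise there is nothing to prove. ∎

### C. Comparison of the Bounds

Put $\varepsilon=\tau-1$ and $u=\min\{(n-1)/\varepsilon,\ K-1,\ N\}\ge1$, so that $\bar r=(1-\mu)u/(n-1)$.

*Case 1: $\varepsilon\ge1/5$ or $n\le6$.* Take $a=1$ and $m=\max\{1,\lceil(u-1)/6\rceil\}$. With $a=1$, the proof of Lemma 4 needs $m$ receivers outside $B$, which may not exist if $K$ is close to $n$. We therefore record a variant of (22) that needs only $m\le K-1$.

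For $a=1$, fix a user $k_0$ of largest mean load, and let $B$ consist of the $n-1$ least loaded other users. If $m\le K-n+1$, Lemma 4 applies as stated. If $m>K-n+1$, then $K-n+1\le m-1<(K-2)/6$, and so
$$
K-1<\tfrac65(n-1),\qquad n\ge9,\qquad\varepsilon\ge1/5 .\tag{23}
$$

First suppose that $m\le K-n+1$. If $\varepsilon>0$, then $u-1\le n(1-\mu)/\varepsilon$ and $n\Delta/\varepsilon=\min\{\tau/\varepsilon,n\}\le6$. Hence $(m-1)\Delta\le1-\mu$, which also holds for $\varepsilon=0$. Since $u\le N$ and $u-1\le6m$, we have $mN/(N+m-1)\ge u/7$. So (22) is at least $\bar r/14$.

Now suppose that (23) holds. Take $m'=\lceil(u-1)/6\rceil\le K-1$ receivers $k_0=k_1,k_2,\dots,k_{m'}$, and let them decode in turn from the messages of all users other than $k_0$. The chain rule gives
$$
(K-1)r\ge\sum_{i=1}^{m'}\mathbb EH\big(W_{d_{k_i}}\mid Z_{k_1},\dots,Z_{k_i},W_{d_{k_1}},\dots,W_{d_{k_{i-1}}}\big).
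$$
This can be strengthened, because each new receiver already knows its own message. Take the receivers in uniformly random order, and denote the $i$-th term of the sum by $f_i$. Let $G_i$ be the mean entropy of all messages given the caches and requested files of the first $i$ receivers. The next receiver's own message has mean conditional entropy at least $G_{i-1}/(K-i+1)$. Hence
$$
\frac{K-i}{K-i+1}\,G_{i-1}\ge f_i+G_i ,\qquad\text{and so}\qquad r\ge\sum_{i=1}^{K-1}\frac{f_i}{K-i}.\tag{24}
$$
This recursion is in the style of the converse for coded distributed computing [17].

As before, $f_i\ge1-i\mu-\frac1N\sum_{l<i}f_l$. Thus, for every $m'\le K-1$,
$$
r\ge\frac1{K-1}\cdot\frac{m'N}{N+m'-1}\Big(1-\mu-\frac{(m'-1)\mu}2\Big).\tag{25}
$$
If $\varepsilon\ge1/3$, take $m'=\lceil(u-1)/4\rceil$. Then $(m'-1)\mu\le(1-\mu)\tau/(4\varepsilon)\le1-\mu$. By (23) and (25),
$$
r\ge\frac{(1-\mu)u}{10(K-1)}\ge\frac{\bar r}{12}.
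$$
If $\varepsilon<1/3$, use (22) with $m=1$ and $a=\lceil n/3\rceil\le3n/7$. Here $u\le K-1<4a$, so $aN/(N+a-1)\ge u/5$. Also $1-a\mu\ge\frac34(1-a/n)$. Hence $r\ge3u/(20n)\ge\bar r/14$, where we used $(1-\mu)/(n-1)\le1/n$.

*Case 2: $\varepsilon<1/5$ and $n\ge7$.* Take $a=\lceil n/3\rceil$ and $m=\lceil u/(6a)\rceil$, and put $s=a/n\in[1/3,3/7]$. If $m\ge2$, then $K>u>2n$, so $a(m-1)<K/6\le K-n$. Lemma 4 therefore applies.

We have $amN/(N+am-1)\ge u/7$ and $(m-1)\Delta\le1/(6s)$. Consequently,
$$
1-a\mu-\frac{(m-1)\Delta}2\ge1-\frac{6s}5-\frac1{12s}\ge\frac{1-s}2 .
$$
The last inequality holds at $s=1/3$ and $s=3/7$, and between them by concavity. So (22) is at least $u/(14n)\ge\bar r/14$. This proves Theorem 3. ∎
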